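\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Hk}{\mathcal H_k}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Superalgebraic Convergence of Geometric Optics Approximation Sampling: Moment-Calibrated Reflectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
Geometric optics approximation sampling (GOAS) generates samples by reflecting rays in a softmin-smoothed envelope of $K$ hyperellipsoids. Sun and Zheng's estimate of its maximum mean discrepancy contains a term $N^{-1/2}$ for the $N$ rays used to fit the reflector, and a term $e^{-1/\lambda}$ for the smoothing parameter $\lambda$. We show that the second term is incorrect: the smoothing error is $O(\lambda\log K)$, uniformly in the foci, and this order is attained. We then prove that the same maps converge faster than every power of $1/N$, $\lambda$ and $1/K$ when the focal parameters are fitted to the moments of the smoothed map on a fixed set of weighted rays. For the Gaussian kernel, a source density of bounded variation, and any compactly supported target density on $\R^n$, the error is at most
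\[
\min\bigl\{N^{-c\log\log N},\ \lambda^{c\log\log(1/\lambda)},\ e^{-cK^{1/n}\log K}\bigr\}.
\]
Each of the three rates is matched by a worst-case lower bound, up to the constant $c$. For densities bounded below on a suitable convex domain, the first two rates improve to stretched exponentials.

\section{Introduction}

A transport sampler uses a map that sends a simple source measure to the target measure, so that every source draw yields an independent approximate sample \cite{marzouk}. Its accuracy is decided when the map is built. An error analysis must therefore say how the accuracy depends on the size of the construction.

In geometric optics approximation sampling (GOAS), introduced by Sun and Zheng \cite{SZ}, the map is given by reflection in a mirror. As in the method of Kochengin and Oliker \cite{KO}, the mirror is the lower envelope of $K$ hyperellipsoids, whose foci carry a discrete approximation $\mu_t^K$ of the target $\mu_t$. The focal parameters are adjusted until the masses sent to the foci, estimated from $N$ random rays, match the target weights within a tolerance $\epsilon$. The envelope is then smoothed by a softmin with parameter $\lambda$. For a kernel bounded by $\kappa^2$, the main estimate \cite[Theorem 4.1]{SZ} states that the maximum mean discrepancy (MMD) satisfies
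\begin{equation}\label{eq:SZ}
\mathbb E\,d_k(\mu_{\rm GOAS},\mu_t)\le \frac{\kappa}{\sqrt N}+C(1+\lambda)e^{-1/\lambda}+C\epsilon+\mathbb E\,d_k(\mu_t^K,\mu_t).
\end{equation}

A companion paper \cite{SZfar} gives Wasserstein estimates for far-field reflectors, with the same four sources of error. The other results closest to ours concern semi-discrete optimal transport, of which the near-field reflector problem is not an instance \cite{KW}. There the softmin, or entropic, map lies at $L^2$ distance of order $\sqrt\lambda$ from the unsmoothed map \cite{PDN}. Its integrals against Lipschitz vector fields converge at the rate $\lambda^2$ up to logarithms \cite{SGK}. In both results the constants depend on the atoms. When equally weighted atoms are fitted to independent source points, the true cell masses follow a Dirichlet law \cite{Xu}, so averages fluctuate at the Monte Carlo rate. All these rates are algebraic.

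In this paper we obtain rates that are faster than algebraic. The construction of \cite{SZ} has two obstacles to this. The cell masses are integrals of discontinuous functions, which no fixed set of rays evaluates to high order. Moreover, smoothing after fitting introduces an error of first order in $\lambda$, contrary to \eqref{eq:SZ}. We remove both obstacles by fitting the smoothed map itself, requiring its output on a fixed set of weighted rays to have the correct moments up to a degree $m$. The reflectors, the softmin and the sampling step remain those of \cite{SZ}.

Our contributions are the following.
\begin{itemize}
\item We prove that softmin smoothing changes the expectation of a $C^2$ observable by $O(\lambda\log K)$. The constant does not depend on the number, separation or weights of the foci, and the order is attained (Theorem~\ref{thm:smooth} and Proposition~\ref{prop:sharp}).

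\item We prove that the moment equations have an exact solution under an explicit condition on $m$, $\lambda$ and the rays (Theorem~\ref{thm:solve}).

\item We replace \eqref{eq:SZ} by a deterministic estimate whose ray error decays exponentially in $\lambda N^{1/n}$. For the Gaussian kernel it gives superalgebraic convergence for every target density with bounded support (Theorems~\ref{thm:error} and~\ref{thm:rates}). For a target given by $K$ samples, $K^{o(1)}$ rays suffice to reach the statistical error $K^{-1/2}$ (Corollary~\ref{cor:sample}).

\item We prove matching lower bounds in $K$, in $\lambda$, and in the size of the ray rule (Theorem~\ref{thm:lower}).
\end{itemize}

Several ideas come from other settings. Estimates for gradients of uniformly close convex functions appear in \cite{CCM,DM}. Correcting weights so as to match moments is the calibration of survey sampling \cite{DS}, and topological existence proofs for moment equations are used for spherical designs \cite{BRV}. That moment matching is very accurate for Gaussian kernels is well known \cite{GV,KOG}. The lower bounds use a comparison of metric entropies \cite{KT} and the observation that a Lipschitz map must leave mass between separated modes \cite{Salmona}.

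Section~\ref{sec:maps} describes the smoothed reflection map and its error. Section~\ref{sec:impl} presents the calibrated construction, and Section~\ref{sec:error} gives the upper and lower bounds. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Smoothed reflector-induced transport maps}\label{sec:maps}

This section fixes the geometry and states the properties of the smoothed map that hold uniformly in the foci.

\subsection{Source and target measures}

We parametrize the upper unit hemisphere of $\R^{n+1}$ by
\[
x(t)=\frac{(t,1)}{\sqrt{1+|t|^2}},\qquad t\in\R^n.
\]
In these coordinates the aperture $\varGamma$ is a compact subset of the interior of a cube $Q=[-a,a]^n$. The source $\mu_s$ is a probability measure on $\varGamma$. We assume throughout that it has a density whose extension by zero has bounded variation. Thus
\begin{equation}\label{eq:BV}
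\Bigl|\int \dv W\diff\mu_s\Bigr|\le V\max_{\varGamma}|W|
\end{equation}
for some $V<\infty$ and all $C^1$ vector fields $W$ defined near $\varGamma$. The uniform distribution on a polar cap is an example.

The target plane is $\{(z,h):z\in\R^n\}$ with $h<0$, and we identify it with $\R^n$. The target $\mu_t$ is a probability measure with bounded support. We fix a convex body $\Omega\subset\R^n$ containing this support and the set $h\varGamma$. This is no restriction, since the target density may vanish on part of $\Omega$.

We write $\Omega_r$ for the closed $r$-neighborhood of $\Omega$, $\|\cdot\|_E$ for the supremum norm on $E$, and $\Pol_m$ for the polynomials on $\R^n$ of total degree at most $m$. Positive constants $c,C$ may depend on $n,h,Q,\Omega,V$, on the reference parameter $d_1$ below, and on the kernel. They never depend on $K,N,m,\lambda$, the foci, or the other focal parameters. Any further dependence is stated.

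\subsection{The smoothed reflection map}

For $z\in\Omega$ put $\bar z=(z,h)$. The hyperellipsoid with foci $0,\bar z$ and focal parameter $d>0$ has polar radius
\[
f_z(t;d)=\frac{d}{1-\varepsilon\,x(t)\cdot\bar z/|\bar z|},
\qquad
\varepsilon=\sqrt{1+\frac{d^2}{|\bar z|^2}}-\frac d{|\bar z|}.
\]
It reflects every ray from the origin to $\bar z$. With $\gamma=\max_\Omega|z|/|\bar z|<1$, we have $d/2\le f_z\le d/(1-\gamma)$. Fix $d_1>0$ and set
\[
d_-=\frac{(1-\gamma)d_1}{3},\qquad d_+=\frac{3d_1}{1-\gamma},\qquad
\mathcal D=\{d_1\}\times[d_-,d_+]^{K-1}.
\]
This box contains the parameter range used in \cite{SZ}.

Given $K\ge2$ distinct foci $z_i\in\Omega$ and $d\in\mathcal D$, write $f_i=f_{z_i}(\cdot\,;d_i)$ and
\[
\rho_0=\min_i f_i,\qquad
\rho_\lambda=-\lambda\log\sum_{i=1}^K e^{-f_i/\lambda},\qquad
\delta=\lambda\log K .
\]
The induced masses are $G_i(d)=\mu_s\{f_i=\rho_0\}$. For $i\ne j$, the difference $1/f_i-1/f_j$ is a nonzero affine function of $x$, so ties have measure zero. Hence $\sum_iG_i=1$, and $G$ is continuous on $\mathcal D$. The bounds on $f_z$ show that, for $i\ge2$,
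\begin{equation}\label{eq:faces}
d_i=d_+\ \Longrightarrow\ G_i(d)=0,
\qquad
d_i=d_-\ \Longrightarrow\ G_1(d)=0.
\end{equation}

Let $T_\lambda(t)$ be the point where the ray $x(t)$ meets the target plane after reflection in the surface with polar radius $\rho_\lambda$. The GOAS measure and its unsmoothed counterpart are
\[
\mu_{\rm GOAS}=\mu_\lambda=(T_\lambda)_\sharp\mu_s,
\qquad
\mu_0=(T_0)_\sharp\mu_s=\sum_iG_i(d)\delta_{z_i}.
\]

\begin{prop}[Range and analyticity]\label{prop:range}
There are constants $\delta_*,C_0>0$ such that the following holds whenever $0<\delta\le\delta_*$. The map $T_\lambda$ is defined on all of $Q$, and
\[
T_\lambda(\varGamma)\subset\Omega_{C_0\delta}\subset\Omega_1 .
\]
Moreover, $T_\lambda$ extends holomorphically to the $c\lambda$-neighborhood of $Q$ in $\mathbb C^n$, where $|T_\lambda|\le C$. In particular, $|DT_\lambda|\le C/\lambda$ on $Q$.
\end{prop}

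We call a reflector \emph{admissible} if its foci are distinct points of $\Omega$, $d\in\mathcal D$, and $0<\lambda\log K\le\delta_*$.

\subsection{Smoothing error}

\begin{thm}[Uniform smoothing error]\label{thm:smooth}
For every admissible reflector and every $\varphi\in C^2(\R^n)$,
\begin{equation}\label{eq:weak}
\Bigl|\int\varphi\diff\mu_\lambda-\int\varphi\diff\mu_0\Bigr|
\le C\,\lambda\log K\;\|\varphi\|_{C^2(\Omega_{C_0\delta})}.
\end{equation}
If $T,\widetilde T$ are the maps of two admissible or unsmoothed reflectors with radii $\rho,\widetilde\rho$, then
\begin{equation}\label{eq:L2}
\int|T-\widetilde T|^2\diff\mu_s\le C\|\rho-\widetilde\rho\|_\varGamma .
\end{equation}
\end{thm}

The uniformity over $\mathcal D$ is essential for the next section, because the existence proof passes through parameters at which some cells are thin or empty.

\section{Calibrated GOAS implementation}\label{sec:impl}

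We now discretize the two measures and state the equations for the focal parameters. A \emph{positive rule of degree $L$} for a compactly supported probability measure $\nu$ is a probability measure with at most $\binom{L+n}{n}$ atoms, all in the support of $\nu$, that has the same integrals as $\nu$ on $\Pol_L$. Such rules exist for every $\nu$ and $L$ by Tchakaloff's theorem \cite{BT}.

\subsection{Discrete approximation of the target measure}

Let $\mu_t^K=\sum_{i=1}^Kw_i\delta_{z_i}$, with $w_i>0$ and $\sum_iw_i=1$. It may come from quadrature, samples or weighted particles. The construction depends on it through the following quantity, defined for any probability measure $\nu$ on $\Omega$ and any $m\ge1$:
\[
\Lambda_m(\nu)=\sup\Bigl\{\|g\|_\Omega^2:\ g\in\Pol_m,\ \int g^2\diff\nu\le1\Bigr\}\in[1,\infty].
\]
If $\Lambda_m(\nu)$ is finite and $(\phi_a)$ is a basis of $\Pol_m$ that is orthonormal in $L^2(\nu)$, then $\Lambda_m(\nu)=\max_\Omega\sum_a\phi_a^2$. If $\mu_t^K$ is a positive rule of degree $2m$ for $\mu_t$, then $\Lambda_m(\mu_t^K)=\Lambda_m(\mu_t)$. The following bounds are standard.

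\begin{lem}\label{lem:christoffel}
If $\mu_t$ has a density $\pi\in L^1(\Omega)$, then $\Lambda_m(\mu_t)\le C^m$, with $C$ depending on $\pi$. If $\pi\ge\pi_0>0$ on $\Omega$, then $\Lambda_m(\mu_t)\le Cm^{2n}/\pi_0$.
\end{lem}

\subsection{Numerical evaluation of the induced moments}

The rays are the nodes of a positive rule $\mu_s^N=\sum_{\ell=1}^N\omega_\ell\delta_{t_\ell}$ of degree $L$ for $\mu_s$. The same rule serves every target. Its size satisfies
\begin{equation}\label{eq:LN}
N^{1/n}-1\le L<2N .
\end{equation}
The first inequality follows from $\binom{L+n}{n}\le(L+1)^n$. The second holds because the rule is not exact for $\prod_\ell|t-t_\ell|^2$.

\begin{prop}[Ray error]\label{prop:rays}
There are constants $C_1\ge1$ and $c_1>0$ such that, for every admissible reflector and every $g\in\Pol_m$,
\begin{equation}\label{eq:eta}
\Bigl|\sum_\ell\omega_\ell\, g(T_\lambda(t_\ell))-\int g\diff\mu_\lambda\Bigr|\le\eta\,\|g\|_\Omega,
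\qquad
\eta:=C_1^m\lambda^{-n}e^{-c_1\lambda L}.
\end{equation}
\end{prop}

The bound holds for all $d$ at once, so it remains valid when $d$ is chosen using the same rays.

\begin{rem}
No such bound holds for the cell masses. Take $K=2$ and let $d_2$ increase from $d_-$ to $d_+$. The second cell shrinks, and its mass takes every value in $[0,1]$. A weighted count of $N$ fixed rays in this cell takes at most $N+1$ values, so it is wrong by at least $1/(2N+2)$ for some $d_2$.
\end{rem}

\subsection{Moment calibration of the focal parameters}

Assume $\Lambda_m(\mu_t^K)<\infty$, and let $(\phi_a)$ be a basis of $\Pol_m$ that is orthonormal in $L^2(\mu_t^K)$. In place of the mass residual of \cite{SZ} we use
\begin{equation}\label{eq:res}
\mathcal E(d)=\Biggl(\sum_a\Bigl|\sum_\ell\omega_\ell\,\phi_a(T_\lambda(t_\ell))-\sum_iw_i\phi_a(z_i)\Bigr|^2\Biggr)^{1/2}.
\end{equation}
Tracing the rays takes $O(NK)$ operations, as in \cite{SZ}. No derivative of the target density is needed.

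\begin{thm}[Solvability]\label{thm:solve}
There is a constant $C_2\ge\max\{1,1/\delta_*\}$ such that, if
\begin{equation}\label{eq:cond}
\Lambda_m(\mu_t^K)\,\bigl(C_2m^4\lambda\log K+\eta\bigr)<1,
\end{equation}
then $\mathcal E(d)=0$ for some $d\in\mathcal D$.
\end{thm}

The calibrated method consists of three steps.
\begin{description}
\item[Step 1] Choose $\mu_t^K$, $m$, $\lambda$ and a ray rule satisfying \eqref{eq:cond}.
\item[Step 2] Find $d\in\mathcal D$ with $\mathcal E(d)\le\epsilon$.
\item[Step 3] Apply $T_\lambda$ to independent draws from $\mu_s$.
\end{description}

\section{Error analysis}\label{sec:error}

Let $k$ be a continuous positive definite kernel on $\R^n$ with $k(z,z)\le\kappa^2$, and let $\Hk$ be its reproducing kernel Hilbert space. The MMD \cite{gretton} is
\[
d_k(\mu,\nu)=\sup_{\|\varphi\|_{\Hk}\le1}\Bigl|\int\varphi\diff(\mu-\nu)\Bigr|.
\]
Define the polynomial approximation errors
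\[
E_m(\varphi)=\min_{g\in\Pol_m}\|\varphi-g\|_{\Omega_1},
\qquad
E_m(k)=\sup_{\|\varphi\|_{\Hk}\le1}E_m(\varphi).
\]

\subsection{Upper bounds}

\begin{thm}[Error estimate]\label{thm:error}
Assume \eqref{eq:cond} and let $\epsilon\ge0$. There are parameters $d\in\mathcal D$ with $\mathcal E(d)\le\epsilon$, and all of them satisfy
\begin{equation}\label{eq:main}
d_k(\mu_{\rm GOAS},\mu_t)\le 2\kappa\eta+2E_m(k)+2\kappa\epsilon+d_k(\mu_t^K,\mu_t),
\end{equation}
where $\eta\le C^m\lambda^{-n}\exp(-c_1\lambda N^{1/n})$. For every observable $\varphi\in C(\Omega_1)$, they also satisfy
\begin{equation}\label{eq:obs}
\Bigl|\int\varphi\diff\mu_{\rm GOAS}-\int\varphi\diff\mu_t^K\Bigr|\le2E_m(\varphi)+2(\eta+\epsilon)\|\varphi\|_{\Omega_1}.
\end{equation}
\end{thm}

The four terms of \eqref{eq:main} correspond to those of \eqref{eq:SZ}. By \eqref{eq:obs}, moments of degree at most $m$ carry no smoothing error. With $K$ and $\lambda$ fixed and $\epsilon=0$, they converge to the moments of $\mu_t^K$ exponentially fast in $N^{1/n}$.

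To obtain rates, take $m\ge2$ and a number $A\ge\Lambda_m(\mu_t^K)$, and choose
\begin{equation}\label{eq:choice}
\lambda=\frac1{2C_2Am^4\log K},
\qquad
L=\text{the least positive integer with }\eta\le\frac{m^{-m}}{A}.
\end{equation}
Then \eqref{eq:cond} holds. In the remaining results, $k$ is the Gaussian kernel $\exp(-|z-z'|^2/2\sigma^2)$ with a fixed $\sigma>0$.

\begin{thm}[Superalgebraic convergence]\label{thm:rates}
Let $\mu_t$ have a density $\pi\in L^1(\Omega)$. Let $\mu_t^K$ be a positive rule of degree $2m$ for $\mu_t$, and use \eqref{eq:choice} with $A=\Lambda_m(\mu_t)$. Then $\mathcal E$ has a zero in $\mathcal D$. For all large $m$, every $d\in\mathcal D$ with $\mathcal E(d)\le m^{-m}$ satisfies
\begin{equation}\label{eq:rates}
d_k(\mu_{\rm GOAS},\mu_t)\le m^{-m/3}\le
\min\Bigl\{N^{-c\log\log N},\ \lambda^{c\log\log(1/\lambda)},\ e^{-cK^{1/n}\log K}\Bigr\},
\end{equation}
where $c$ depends on $\pi$. If $\pi\ge\pi_0>0$ on $\Omega$, then $c$ depends on $\pi$ only through $\pi_0$, and moreover
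\begin{equation}\label{eq:rates2}
d_k(\mu_{\rm GOAS},\mu_t)\le
\min\Bigl\{\exp\bigl(-cN^{\frac1{n(2n+5)}}\bigr),\ \exp\bigl(-c\lambda^{-\frac1{2n+4}}\bigr)\Bigr\}.
\end{equation}
\end{thm}

Neither estimate requires continuity of $\pi$, and in \eqref{eq:rates} the support may be disconnected. In \eqref{eq:rates2} the support is $\Omega$ itself, so $h\varGamma\subset\Omega$ becomes a condition on the choice of aperture. It holds in the spherical test case of \cite[Section 5.1]{SZ}.

\begin{cor}[Sample-based targets]\label{cor:sample}
Let $\mu_t$ have a density, and let $\mu_t^K$ be the empirical measure of $K$ independent samples from $\mu_t$. There are deterministic choices of $m$, $\lambda$ and the rays, with $N=K^{o(1)}$ and $1/\lambda=K^{o(1)}$, and a measurable choice of $d$, such that
\[
\mathbb E\,d_k(\mu_{\rm GOAS},\mu_t)\le K^{-1/2}+K^{-1+o(1)}\qquad(K\to\infty).
\]
\end{cor}

For comparison, the right-hand side of \eqref{eq:SZ} reaches this order only when $N$ is at least of order $K$.

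\subsection{Lower bounds}

A probability measure $\nu$ on $\Omega$ \emph{has a gap} if some affine function $\xi$ takes both signs on the support of $\nu$ and satisfies $|\xi|\ge2$ there. Examples are a smooth density carried by two disjoint closed balls, and any finitely supported measure with at least two atoms.

\begin{thm}[Optimality]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For every $K\ge2$ there is a target with a polynomial density on $\Omega$, satisfying $\frac12\le|\Omega|\pi\le\frac32$, such that every admissible reflector with $K$ foci has
\[
d_k(\mu_\lambda,\mu_t)\ge e^{-CK^{1/n}\log K}.
\]
\end{enumerate}
Now let $\mu_s$ be uniform on a polar cap, and let $\nu$ have a gap. Constants and thresholds may depend on the cap and on $\nu$.
\begin{enumerate}
\item[(ii)] For small $\lambda$, every admissible reflector has
\[
d_k(\mu_\lambda,\nu)\ge\lambda^{C\log\log(1/\lambda)}.
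\]
If $\nu$ has finite support, then $d_k(\mu_\lambda,\nu)\ge c\lambda$.

\item[(iii)] For large $L$ and every admissible reflector, there is a source $\mu_s'=(1+u)\mu_s$, with $\|u\|_{C^1(\varGamma)}\le\frac12$ and the same integrals as $\mu_s$ on $\Pol_L$, such that
\[
d_k\bigl((T_\lambda)_\sharp\mu_s',\nu\bigr)\ge L^{-C\log\log L}.
\]
\end{enumerate}
\end{thm}

The sources in (iii) satisfy \eqref{eq:BV} with a common $V$, and they have the same positive rules of degree $L$. Since $L<2N$, no reflector determined from such a rule and the target has worst-case error below $N^{-C\log\log N}$ over these sources. In this sense all three rates in \eqref{eq:rates} are optimal up to the constant $c$.

\begin{rem}\label{rem:false}
Apply (ii) with $\nu=\mu_0$. Every fixed reflector with two cells of positive mass then has smoothing error at least $c\lambda$, so this error is not $O(e^{-1/\lambda})$. The pointwise bounds in \cite[Theorem 3.1]{SZ} contain the factor $e^{-\tau/\lambda}$, where $\tau$ is the difference between the two smallest radii. The derivation of \eqref{eq:SZ} uses them with $\tau=1$, whereas $\tau$ vanishes on the interfaces between cells.
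\end{rem}

Without calibration, Theorem~\ref{thm:smooth} gives the valid estimate
\[
d_k(\mu_\lambda,\mu_t)\le C\lambda\log K+\kappa\sum_i|G_i(d)-w_i|+d_k(\mu_t^K,\mu_t).
\]
Its first term cannot be improved, however accurately $\mu_0$ approximates the target.

\begin{prop}[Sharpness without calibration]\label{prop:sharp}
For each $s>0$ there is $\tau>0$ such that the following holds when $\varGamma\subset\{|t|\le\tau\}$, with constants depending on $s$. Take a reflector with $K$ foci, $\int|z|^2\diff\mu_0\ge s$, and $0<\lambda\log K\le c$. Then there are admissible reflectors with $K^2$ foci and the same $\lambda$, for which $d_k(\widetilde\mu_0,\mu_0)$ is arbitrarily small and
\[
\max\bigl\{d_k(\mu_\lambda,\mu_0),\,d_k(\widetilde\mu_\lambda,\widetilde\mu_0)\bigr\}\ge c\lambda\log K .
\]
\end{prop}

\section{Discussion and conclusions}\label{sec:disc}

\subsection{Discussion}

Compared with \cite{SZ}, we add the assumption \eqref{eq:BV} on the source, and we change the rays and the residual. The rates are asymptotic in a fixed dimension, and they have not been tested numerically. Theorem~\ref{thm:error} holds for every bounded continuous kernel, but its strength depends on the decay of $E_m(k)$. For kernels of low smoothness we do not claim a rate better than $N^{-1/2}$.

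Theorem~\ref{thm:solve} rests on Brouwer's theorem. It shows that every tolerance can be met, and the computable residual \eqref{eq:res} certifies the output of any solver. It gives no bound on the running time of Step~2. An efficient solver with a convergence proof, and the best exponents in \eqref{eq:rates2}, remain open.

\subsection{Conclusions}

Fitting cell masses and smoothing afterwards limits GOAS to algebraic accuracy, with a worst-case smoothing error of order $\lambda\log K$. Fitting the moments of the smoothed map removes this limit. In the Gaussian MMD, the resulting sampler converges faster than every power of its three discretization parameters, for every target density with bounded support.

\appendix
\section{Proof details}

\subsection{Proofs for Section~\ref{sec:maps}}

The radii $f_i$ belong to a real-analytic family with parameters in the compact set $\Omega\times[d_-,d_+]$. They therefore extend holomorphically to a fixed complex neighborhood of $Q$, on which they and their first two derivatives are bounded by $C$. On $Q$ we have $f_i\ge d_-/2$.

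Put $p_i=e^{-(f_i-\rho_\lambda)/\lambda}$ and $H=-\sum_ip_i\log p_i$. Then $\sum_ip_i=1$, $\rho_\lambda\le f_i$, and $0\le H\le\log K$. Direct calculation gives
\begin{gather}
\sum_ip_i(f_i-\rho_\lambda)=\lambda H\le\delta,\qquad
\partial_\lambda\rho_\lambda=-H,\qquad
\nabla\rho_\lambda=\sum_ip_i\nabla f_i,\label{eq:soft}\\
D^2\rho_\lambda=\sum_ip_iD^2f_i-\frac1\lambda\sum_ip_i(\nabla f_i-\nabla\rho_\lambda)^{\otimes2}\le C\,\mathrm{Id}.\label{eq:hess}
\end{gather}

\subsubsection*{Proof of Proposition~\ref{prop:range}}
\begin{proof}
We first compute the reflection map. Consider a surface whose polar radius has value $r$ and gradient $v$ at $t$. The spherical gradient of the logarithm of the radius is $q=\mathsf M(t)v/r\in x^\perp$, where $\mathsf M=Dx\,(Dx^{\top}Dx)^{-1}$. The normal is parallel to $x-q$, so the reflected direction $y$ satisfies
\[
y=\frac{(|q|^2-1)x+2q}{1+|q|^2},\qquad
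y_{n+1}=-\frac{B(t,q)}{1+|q|^2},\qquad
B(t,q):=(1-|q|^2)x_{n+1}-2q_{n+1}.
\]
If $B>0$, the ray meets the plane at $rx+ly$, with $l=(h-rx_{n+1})/y_{n+1}$. Write $q=(q',q_{n+1})$. The linear map $q\mapsto q'-q_{n+1}t$ annihilates $x$. Applying it to $rx+ly$ shows that the landing point is
\begin{equation}\label{eq:T}
\mathcal T(t,r,q)=ht+\frac{2(rx_{n+1}-h)}{B(t,q)}\,(q'-q_{n+1}t).
\end{equation}
Set $\Phi(t,r,v)=\mathcal T(t,r,\mathsf M(t)v/r)$, so that $T_\lambda=\Phi(t,\rho_\lambda,\nabla\rho_\lambda)$.

Let $q_i=\mathsf M\nabla f_i/f_i$ and $\bar q=\sum_ip_iq_i$. The focal property gives $\mathcal T(t,f_i,q_i)=z_i$ and
\[
B(t,q_i)\ge\frac{|h|}{|\bar z_i-f_ix|}\ge2b
\]
for a constant $b>0$. Since $B$ is concave in $q$, we have $B(t,\bar q)\ge\sum_ip_iB(t,q_i)\ge2b$.

Let $\delta\le d_-/8$ and $r\in[\rho_\lambda-\delta,\rho_\lambda]$. By \eqref{eq:soft}, $r\ge d_-/4$ and
\begin{equation}\label{eq:qbar}
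\Bigl|\frac{\mathsf M\nabla\rho_\lambda}{r}-\bar q\Bigr|=\frac1r\Bigl|\sum_ip_i(f_i-r)q_i\Bigr|\le C\delta .
\end{equation}
If $\delta_*$ is small, all these triples $(t,r,\nabla\rho_\lambda)$ therefore lie in the compact set
\[
\mathcal J=\bigl\{(t,r,v):\ t\in Q,\ d_-/4\le r\le C,\ |v|\le C,\ B(t,\mathsf Mv/r)\ge b\bigr\}.
\]
This set does not depend on $\varGamma$ or $\mu_s$, and $\Phi$ is real-analytic near it. In particular, $T_\lambda$ is defined on $Q$.

By \eqref{eq:T},
\[
\mathcal T(t,\rho_\lambda,\bar q)=ht+\sum_i\theta_i(z_i-ht),
\qquad
\theta_i=p_i\,\frac{B(t,q_i)}{B(t,\bar q)}\,\frac{\rho_\lambda x_{n+1}-h}{f_ix_{n+1}-h}.
\]
Here $\theta_i\ge0$ and $\sum_i\theta_i\le1$. For $t\in\varGamma$ this point lies in the convex set $\Omega$. By \eqref{eq:qbar} it is within $C_0\delta$ of $T_\lambda(t)$. We decrease $\delta_*$ so that $C_0\delta_*\le1$.

Finally, let $t\in Q$ and $\zeta\in\mathbb C^n$ with $|\zeta|\le\alpha\lambda$, where $\alpha$ is a small constant. Then
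\[
e^{-f_i(t+\zeta)/\lambda}=e^{-f_i(t)/\lambda}(1+\beta_i),\qquad|\beta_i|\le C\alpha .
\]
The sum over $i$ has positive real part, so the principal logarithm extends $\rho_\lambda$ holomorphically. Moreover,
\begin{align*}
\rho_\lambda(t+\zeta)&=\rho_\lambda(t)-\lambda\log\Bigl(1+\sum_ip_i(t)\beta_i\Bigr),\\
\nabla\rho_\lambda(t+\zeta)&=\frac{\sum_ip_i(t)(1+\beta_i)\nabla f_i(t+\zeta)}{1+\sum_ip_i(t)\beta_i}.
\end{align*}
Both differ from their values at $t$ by at most $C\alpha$. For small $\alpha$, the arguments of $\Phi$ thus remain in a complex neighborhood of $\mathcal J$ on which $\Phi$ is holomorphic and bounded. Cauchy's estimate gives the bound on $DT_\lambda$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
Let $0<s\le\lambda$. By \eqref{eq:hess}, the operator norm of $D^2\rho_s$ is at most $C-\Delta\rho_s$. Applying \eqref{eq:BV} to $\nabla\rho_s$ gives
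\begin{equation}\label{eq:hessint}
\int|D^2\rho_s|\diff\mu_s\le C .
\end{equation}
Put $\Psi=\varphi\circ\Phi$ and $W(t)=\nabla_v\Psi(t,\rho_s,\nabla\rho_s)$, and let $H$ be the entropy at parameter $s$. By \eqref{eq:soft},
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\int\varphi(T_s)\diff\mu_s
&=-\int\bigl(H\,\partial_r\Psi+W\cdot\nabla H\bigr)\diff\mu_s\\
&=\int\bigl(H\dv W-H\,\partial_r\Psi-\dv(HW)\bigr)\diff\mu_s .
\end{align*}
Write $\|\varphi\|$ for the norm in \eqref{eq:weak}. By Proposition~\ref{prop:range}, on $\varGamma$ we have
\[
|W|+|\partial_r\Psi|\le C\|\varphi\|,\qquad|\dv W|\le C\|\varphi\|\bigl(1+|D^2\rho_s|\bigr).
\]
Together with $0\le H\le\log K$, \eqref{eq:BV} and \eqref{eq:hessint}, this bounds the derivative in absolute value by $C\|\varphi\|\log K$. As $s\to0$, we have $T_s(t)\to z_i$ wherever $f_i(t)$ is the only minimal radius. Thus $T_s\to T_0$ boundedly and almost everywhere. Integration over $s\in(0,\lambda]$ proves \eqref{eq:weak}.

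For two admissible reflectors put $u=\rho-\widetilde\rho$. Since $\Phi$ is Lipschitz on $\mathcal J$, we have $|T-\widetilde T|^2\le C(u^2+|\nabla u|^2)$. Also $u^2\le C|u|$ and $|\nabla u|^2=\dv(u\nabla u)-u\Delta u$. Hence \eqref{eq:BV} and \eqref{eq:hessint} give \eqref{eq:L2}. The unsmoothed cases follow by letting the smoothing parameters tend to zero.
\end{proof}

\subsection{Proofs for Section~\ref{sec:impl}}

We use three classical inequalities for $g\in\Pol_m$, $m\ge1$, on the convex body $\Omega$:
\begin{align}
\|\nabla g\|_\Omega&\le Cm^2\|g\|_\Omega,\label{eq:markov}\\
\|g\|_\Omega&\le\bigl(4n|\Omega|/|E|\bigr)^m\|g\|_E\qquad(E\subset\Omega\text{ measurable},\ |E|>0),\label{eq:remez}\\
|g(\zeta)|&\le C_R^m\|g\|_\Omega\qquad(\zeta\in\mathbb C^n,\ |\zeta|\le R).\label{eq:growth}
\end{align}
The first is Markov's inequality \cite{Wil}, and the second is the Remez inequality of \cite{BG}. The third follows by expanding $g$ in tensor Chebyshev polynomials on a cube inside $\Omega$. The expansion has at most $(m+1)^n$ terms, with coefficients bounded by $2^n\|g\|_\Omega$.

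\subsubsection*{Proof of Lemma~\ref{lem:christoffel}}
\begin{proof}
Choose $\alpha>0$ such that $E_0=\{\pi\ge\alpha\}$ has positive measure. If $\int g^2\diff\mu_t\le1$, then $g^2\le2/(\alpha|E_0|)$ on a subset of $E_0$ of measure at least $|E_0|/2$. Now \eqref{eq:remez} gives the first claim.

For the second, let $|g|$ attain its maximum over $\Omega$ at $z_0$. By \eqref{eq:markov}, $|g|\ge\|g\|_\Omega/2$ on the subset $z_0+cm^{-2}(\Omega-z_0)$ of $\Omega$. Therefore
\begin{equation}\label{eq:nik}
\int_\Omega g^2\diff z\ge cm^{-2n}\|g\|_\Omega^2,
\end{equation}
which proves the claim.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:rays}}
\begin{proof}
By Proposition~\ref{prop:range} and \eqref{eq:growth}, $g\circ T_\lambda$ is holomorphic and bounded by $C^m\|g\|_\Omega$ on the $c\lambda$-neighborhood of $Q$. Substitute $t_j=a\cos\vartheta_j$. The resulting function is even and periodic in each variable, and it is holomorphic for $\max_j|\operatorname{Im}\vartheta_j|\le2c_1\lambda$ if $c_1$ is small.

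Shifting the contours in its Fourier coefficients shows that the Chebyshev coefficient of $g\circ T_\lambda$ with multi-index $\alpha$ is at most $2^nC^m\|g\|_\Omega\,e^{-2c_1\lambda|\alpha|}$ in absolute value. Furthermore,
\[
\sum_{|\alpha|>L}e^{-2c_1\lambda|\alpha|}\le e^{-c_1\lambda L}(1-e^{-c_1\lambda})^{-n}\le C\lambda^{-n}e^{-c_1\lambda L}.
\]
So, for a suitable $C_1$, the function $g\circ T_\lambda$ is within $\frac12\eta\|g\|_\Omega$ of $\Pol_L$, uniformly on $Q$. The probability measures $\mu_s^N$ and $\mu_s$ agree on $\Pol_L$, and \eqref{eq:eta} follows.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:solve}}
\begin{proof}
Condition \eqref{eq:cond} implies $\delta\le\min\{\delta_*,m^{-4}\}$, so every $d\in\mathcal D$ is admissible. Let $g\in\Pol_m$. Taylor's formula and repeated use of \eqref{eq:markov} give $\|g\|_{\Omega_r}\le e^{Cm^2r}\|g\|_\Omega$. Applying this to $g$ and its first two derivatives yields $\|g\|_{C^2(\Omega_{C_0\delta})}\le Cm^4\|g\|_\Omega$.

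Define a linear functional on $\Pol_m$ by
\[
b_d(g)=\sum_\ell\omega_\ell\,g(T_\lambda(t_\ell))-\sum_iG_i(d)g(z_i).
\]
It is continuous in $d$. By \eqref{eq:weak} and \eqref{eq:eta}, we can fix $C_2$ so that
\begin{equation}\label{eq:bias}
|b_d(g)|\le(C_2m^4\delta+\eta)\|g\|_\Omega\qquad\text{for all }d\in\mathcal D.
\end{equation}

Put $g_i=\sum_a\phi_a(z_i)\phi_a$. Orthonormality gives $\sum_iw_ig(z_i)g_i=g$ for all $g\in\Pol_m$. The Cauchy--Schwarz inequality gives $\|g_i\|_\Omega\le\Lambda_m(\mu_t^K)$. By \eqref{eq:cond} and \eqref{eq:bias}, $|b_d(g_i)|<1$. The corrected masses
\[
F_i(d)=G_i(d)+w_i\,b_d(g_i)
\]
therefore satisfy
\begin{gather}
G_i(d)=0\ \Longrightarrow\ F_i(d)<w_i,\label{eq:F1}\\
\sum_iF_i(d)g(z_i)=\sum_\ell\omega_\ell\,g(T_\lambda(t_\ell))\qquad(g\in\Pol_m).\label{eq:F2}
\end{gather}
Taking $g=1$ shows that $\sum_iF_i=1$.

Consider the continuous self-map of $\mathcal D$ that replaces each $d_i$, $i\ge2$, by the point of $[d_-,d_+]$ nearest to $d_i+F_i(d)-w_i$. By Brouwer's theorem it has a fixed point $d$.

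If $F_i(d)>w_i$ for some $i\ge2$, then $d_i=d_+$, which contradicts \eqref{eq:faces} and \eqref{eq:F1}. Hence $F_i(d)\le w_i$ for all $i\ge2$. It follows that $F_1(d)\ge w_1$, and so $G_1(d)>0$ by \eqref{eq:F1}. If $F_i(d)<w_i$ for some $i\ge2$, then $d_i=d_-$, and \eqref{eq:faces} gives $G_1(d)=0$, again a contradiction. Thus $F(d)=w$, and \eqref{eq:F2} gives $\mathcal E(d)=0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:error}}

\subsubsection*{Proof of Theorem~\ref{thm:error}}
\begin{proof}
Existence is Theorem~\ref{thm:solve}, and the bound on $\eta$ follows from \eqref{eq:LN}. Let $g\in\Pol_m$ be a best approximation of $\varphi$ on $\Omega_1$, so that $\|g\|_{\Omega_1}\le2\|\varphi\|_{\Omega_1}$. Both measures in \eqref{eq:obs} are carried by $\Omega_1$, so replacing $\varphi$ by $g$ costs at most $2E_m(\varphi)$. By \eqref{eq:eta} and \eqref{eq:res},
\[
\Bigl|\int g\diff(\mu_\lambda-\mu_t^K)\Bigr|\le\eta\|g\|_\Omega+\epsilon\|g\|_{L^2(\mu_t^K)}\le(\eta+\epsilon)\|g\|_\Omega .
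\]
This proves \eqref{eq:obs}. Functions in the unit ball of $\Hk$ are continuous and bounded by $\kappa$. Taking the supremum over them and using the triangle inequality proves \eqref{eq:main}.
\end{proof}

From now on $k$ is Gaussian, so $\kappa=1$. Put $\Theta(z)=e^{-|z|^2/2\sigma^2}$. By \cite{SHS}, $\Hk$ consists of the functions $\varphi=\Theta\sum_\alpha a_\alpha z^\alpha$ for which
\[
\|\varphi\|_{\Hk}^2=\sum_\alpha\alpha!\,\sigma^{2|\alpha|}a_\alpha^2<\infty.
\]
We need two consequences:
\begin{equation}\label{eq:gauss}
E_m(k)\le C^mm^{-m/2},
\qquad
\|g\Theta\|_{\Hk}\le C^mm^{m/2}\|g\|_\Omega\quad(g\in\Pol_m).
\end{equation}
For the first, the Cauchy--Schwarz inequality shows that a function in the unit ball is entire and bounded by $e^{|\zeta|^2/\sigma^2}$. Cauchy's estimate at radius $\sqrt j$ bounds its homogeneous Taylor term of degree $j$ by $(C/\sqrt j)^j$ on $\Omega_1$, and we sum over $j>m$. For the second, \eqref{eq:growth} bounds the monomial coefficients of $g$ by $C^m\|g\|_\Omega$, and $\alpha!\le m^m$.

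\subsubsection*{Proof of Theorem~\ref{thm:rates}}
\begin{proof}
Theorem~\ref{thm:solve} gives a zero of $\mathcal E$. Exactness of the target rule gives $d_k(\mu_t^K,\mu_t)\le2E_m(k)$. By \eqref{eq:main} and \eqref{eq:gauss}, the error is at most $4m^{-m}+4C^mm^{-m/2}$, which is below $m^{-m/3}$ for large $m$.

We have $K\le(2m+1)^n$, and $A\le C^m$ by Lemma~\ref{lem:christoffel}. So \eqref{eq:choice} gives
\begin{equation}\label{eq:sizes}
\lambda^{-1}\le C^m,\qquad L\le C\lambda^{-1}m\log m,\qquad N\le(L+1)^n\le C^m.
\end{equation}
Also $\lambda\to0$ and $L\to\infty$, and hence $N\to\infty$ by \eqref{eq:LN}. Each of the quantities
\[
\log N\,\log\log N,\qquad\log(1/\lambda)\log\log(1/\lambda),\qquad K^{1/n}\log K
\]
is therefore at most $Cm\log m$. This proves \eqref{eq:rates}.

If $\pi\ge\pi_0$, then $A\le Cm^{2n}$. Hence $\lambda^{-1}\le Cm^{2n+4}\log m$ and $N\le C(m^{2n+5}\log^2m)^n$. Both $\lambda^{-1/(2n+4)}$ and $N^{1/(n(2n+5))}$ are then at most $Cm\log m$, which proves \eqref{eq:rates2}.
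\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:sample}}
\begin{proof}
Use \eqref{eq:choice} with $m=\lceil4\log K/\log\log K\rceil$ and $A=2\Lambda_m(\mu_t)$. Then $C^m=K^{o(1)}$ and $m^{-m/2}=K^{-2+o(1)}$. Since $\log K\le m^2$ for large $K$, the bounds \eqref{eq:sizes} remain valid.

The samples are almost surely distinct. Let $\widehat M$ be the Gram matrix in $L^2(\mu_t^K)$ of a basis $(\psi_a)$ of $\Pol_m$ that is orthonormal in $L^2(\mu_t)$. In the Frobenius norm,
\[
\mathbb E\|\widehat M-\mathrm{Id}\|^2\le\frac1K\int\Bigl(\sum_a\psi_a^2\Bigr)^2\diff\mu_t\le\frac{\Lambda_m(\mu_t)^2}{K}.
\]
Outside an event of probability at most $K^{-1+o(1)}$, we thus have $\widehat M\ge\frac12\mathrm{Id}$, and so $\Lambda_m(\mu_t^K)\le A$. In that case the continuous function $\mathcal E$ has a zero. Let $d$ be the first point of a fixed dense sequence in $\mathcal D$ with $\mathcal E(d)<1/K$. On the exceptional event take the first point of the sequence, and bound the MMD by $2$. The claim follows from \eqref{eq:main}, \eqref{eq:gauss} and $\mathbb E\,d_k(\mu_t^K,\mu_t)^2\le1/K$.
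\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}(i)}
\begin{proof}
An admissible reflector is described by $(n+1)K$ bounded real parameters, namely the coordinates of the foci, $d_2,\dots,d_K$, and $\delta$. By \eqref{eq:soft} and the smoothness of $f_z$, changing each parameter by at most $r$ changes $\rho_\lambda$ by at most $Cr$. The unit ball of $\Hk$ is uniformly Lipschitz, so \eqref{eq:L2} bounds the resulting change in MMD by $C\sqrt r$. For $0<\theta<1$, the measures $\mu_\lambda$ can therefore be covered by $(C\theta^{-2})^{(n+1)K}$ sets of diameter at most $\theta$.

Consider the targets $\nu_u$ with densities $(1+u)/|\Omega|$, where $u\in\Pol_m$, $\int_\Omega u=0$ and $\|u\|_\Omega\le\frac12$. These $u$ form a ball in a normed space of dimension $D=\binom{m+n}{n}-1$. Testing with $(u-u')\Theta$ and using \eqref{eq:nik} and \eqref{eq:gauss}, we obtain
\[
d_k(\nu_u,\nu_{u'})\ge\beta\|u-u'\|_\Omega,\qquad\beta=C_3^{-m}m^{-m/2},
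\]
where $C_3$ is any sufficiently large constant. By comparison of volumes, the ball contains at least $(2\beta)^{-D}$ points at mutual distance at least $\beta$. With $\theta=\beta^2/4$, the corresponding targets are at mutual MMD at least $4\theta$.

Suppose each of these targets lies within $\theta$ of some $\mu_\lambda$. Different targets then use different sets of the covering. For large $C_3$ this gives
\[
\beta^{-D/2}\le(2\beta)^{-D}\le(16C\beta^{-4})^{(n+1)K}\le\beta^{-5(n+1)K}.
\]
This is false for the least $m$ with $D>10(n+1)K$, and that $m$ is at most $CK^{1/n}$. Hence some target is at distance at least $\theta\ge e^{-CK^{1/n}\log K}$ from every $\mu_\lambda$.
\end{proof}

For parts (ii) and (iii), let $\xi$ be the affine function in the definition of the gap. Put $S=\{|\xi|\le1\}$ and $\chi=[\xi]$, where $[y]=\max\{-1,\min\{1,y\}\}$.

\begin{lem}\label{lem:gap}
Let $\varphi$ be a Borel function with $|\varphi|\le1$ that is constant on $\{\xi>1\}$ and on $\{\xi<-1\}$. Let $\mu$ be a probability measure on $\Omega_1$, and let $0<s\le1/16$. If $|\int\varphi\diff(\mu-\nu)|\ge s$, then $d_k(\mu,\nu)\ge s^{C\log\log(1/s)}$.
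\end{lem}

\begin{proof}
Fix $R>\|\xi\|_{\Omega_1}$ and define the polynomials
\[
U_j=\Bigl(\frac{R^2-\xi^2}{R^2-1}\Bigr)^j,
\qquad
P_j=\frac{\int_0^{\xi}(R^2-y^2)^j\diff y}{\int_0^R(R^2-y^2)^j\diff y}.
\]
On $\Omega_1$ we have $U_j\ge\mathbf 1_S$ and $|P_j|\le1$. Let $\theta<1$ be the larger of $\frac{R^2-4}{R^2-1}$ and $\frac{R^2-1}{R^2-1/4}$. Then $\int U_j\diff\nu\le\theta^j$, and $|P_j-\sign\xi|\le2R\theta^j$ on $\Omega_1\setminus S$. Outside $S$ we can write $\varphi=\alpha+\beta\sign\xi$ with $|\alpha|+|\beta|\le1$. Hence
\begin{equation}\label{eq:sandwich}
|\varphi-\alpha-\beta P_j|\le2R\theta^j+2U_j\qquad\text{on }\Omega_1.
\end{equation}

Let $g$ be $U_j$ or $P_j$. The function $g\,\Theta\sum_{i\le j}(|z|^2/2\sigma^2)^i/i!$ differs from $g$ on $\Omega_1$ by at most $C^j/j!$, which is $O(\theta^j)$. By \eqref{eq:gauss}, its norm in $\Hk$ is at most $(Cj)^{Cj}$. Therefore
\[
\Bigl|\int g\diff(\mu-\nu)\Bigr|\le C\theta^j+(Cj)^{Cj}d_k(\mu,\nu).
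\]
By \eqref{eq:sandwich} and $\int U_j\diff\nu\le\theta^j$, the same bound holds for $\varphi$ with a larger $C$. Choosing $j$ of order $\log(1/s)$ with $C\theta^j\le s/2$ proves the lemma.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lower}(ii) and (iii)}
\begin{proof}
Here $\varGamma$ is a ball on which the source density is bounded above and below. The $L^1$ Poincar\'e inequality therefore gives
\begin{equation}\label{eq:poinc}
\Var_{\mu_s}\psi\le C\int|\nabla\psi|\diff\mu_s
\qquad\text{for Lipschitz }\psi\text{ with }|\psi|\le1 .
\end{equation}
Let $\psi=\chi\circ T_\lambda$ and $v_0=\frac12\Var_\nu\chi>0$. If $\Var_{\mu_s}\psi<v_0$, then Lemma~\ref{lem:gap}, applied to $\chi$ or $\chi^2$, gives $d_k(\mu_\lambda,\nu)\ge c$. Both (ii) and (iii) then hold, the latter with $u=0$. So assume $\Var_{\mu_s}\psi\ge v_0$.

(ii) By Proposition~\ref{prop:range}, $|\nabla\psi|\le C\lambda^{-1}\mathbf 1_S(T_\lambda)$ almost everywhere. Hence \eqref{eq:poinc} gives $\mu_\lambda(S)\ge c\lambda$, whereas $\nu(S)=0$. Lemma~\ref{lem:gap} with $\varphi=\mathbf 1_S$ proves the first claim.

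If $\nu$ has finite support $\{\zeta_1,\dots,\zeta_r\}$, use the test function $\Theta(z)\prod_j|z-\zeta_j|^2\in\Hk$. It is nonnegative, vanishes on the support of $\nu$, and is bounded below by a positive constant on $S\cap\Omega_1$. This gives $d_k(\mu_\lambda,\nu)\ge c\lambda$.

(iii) Put $r=L^{-n-3}$. If $\mu_\lambda(S)\ge r$, then Lemma~\ref{lem:gap} proves the claim with $u=0$. So assume $\mu_\lambda(S)<r$. Then $|\psi|=1$ outside a set of source measure less than $r$.

Norms and inner products without subscript now refer to $L^2(\mu_s)$, and $\Pi$ is the orthogonal projection onto $\Pol_L$. By \eqref{eq:nik} and \eqref{eq:markov}, applied on the ball $\varGamma$,
\begin{equation}\label{eq:proj}
\|\Pi\phi\|_{C^1(\varGamma)}\le CL^{n+2}\qquad\text{whenever }|\phi|\le1 .
\end{equation}
We claim that
\begin{equation}\label{eq:far}
\|\psi-\Pi\psi\|^2\ge cL^{-n-2}.
\end{equation}
Let $\psi_1=[2\Pi\psi]$. Where $|\psi|=1$ we have $\psi=[2\psi]$, so $\|\psi_1-\psi\|^2\le4\|\psi-\Pi\psi\|^2+4r$. For large $L$, it follows that either $\|\psi-\Pi\psi\|\ge c$ or $\Var_{\mu_s}\psi_1\ge v_0/2$. In the second case, \eqref{eq:poinc} and \eqref{eq:proj} give
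\[
\mu_s\bigl\{|\Pi\psi|\le\tfrac12\bigr\}\ge cL^{-n-2}.
\]
On this set $|\psi-\Pi\psi|\ge\frac12$, except on a part of measure less than $r$. This proves \eqref{eq:far}.

Apply \eqref{eq:hessint} to the uniform measure on a slightly larger ball inside $Q$. It shows that $\int|\nabla\psi|\diff t\le C$ over that ball. The mollification $\psi_r$ of $\psi$ at scale $r$ therefore satisfies
\[
|\psi_r|\le1,\qquad\|\psi_r\|_{C^1(\varGamma)}\le C/r,\qquad\|\psi-\psi_r\|^2\le Cr .
\]
Set $u=c_2r(\psi_r-\Pi\psi_r)$. It is orthogonal to $\Pol_L$, and \eqref{eq:proj} gives $\|u\|_{C^1(\varGamma)}\le\frac12$ for a small constant $c_2$. By \eqref{eq:far}, for large $L$,
\[
\int\psi u\diff\mu_s=c_2r\langle\psi-\Pi\psi,\psi_r\rangle
\ge c_2r\|\psi-\Pi\psi\|\bigl(\|\psi-\Pi\psi\|-C\sqrt r\bigr)\ge cL^{-2n-5}.
\]
So for at least one of the sources $\mu_s$ and $(1+u)\mu_s$, the expectation of $\chi\circ T_\lambda$ differs from $\int\chi\diff\nu$ by at least $cL^{-2n-5}/2$. Lemma~\ref{lem:gap} completes the proof.
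\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
At $t=0$, formula \eqref{eq:T} reads $\Phi=2r(r-h)v/(r^2-|v|^2)$, with $|v|<r$ on $\mathcal J$. Hence
\[
\partial_r\Phi=\Bigl(\frac1r+\frac1{r-h}-\frac{2r}{r^2-|v|^2}\Bigr)\Phi ,
\]
and the factor in parentheses is at most $-|h|/(r(r+|h|))$. Thus $\partial_r|\Phi|^2\le-c_3|\Phi|^2$ on $\mathcal J\cap\{t=0\}$, for a constant $c_3>0$.

The functions $g\Theta$, with $g$ a polynomial, are dense in $C^1$ of any closed ball. By compactness of $\mathcal J$, we can therefore choose $\tau>0$ and a function $\varphi\in\Hk$ close to $|z|^2$ such that
\[
\partial_r(\varphi\circ\Phi)\le-c_3|\Phi|^2+c_3s/2\qquad\text{on }\mathcal J\cap\{|t|\le\tau\}.
\]
For $0\le y\le\delta$ put $T^y=\Phi(t,\rho_\lambda-y,\nabla\rho_\lambda)$. The arguments lie in $\mathcal J$, as shown in the proof of Proposition~\ref{prop:range}. By \eqref{eq:weak} and the Lipschitz continuity of $\Phi$, we have $\int|T^y|^2\diff\mu_s\ge s-C\delta\ge3s/4$ for small $\delta$. Integration in $y$ gives
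\[
\int\varphi(T^\delta)\diff\mu_s-\int\varphi(T_\lambda)\diff\mu_s\ge c_3s\delta/4 .
\]

Listing each pair $(z_i,d_i)$ exactly $K$ times replaces $\rho_\lambda$ by $\rho_\lambda-\delta$ and leaves $\rho_0$ unchanged. The smoothed map of this list is $T^\delta$. Now move the repeated foci slightly within $\Omega$ to make them distinct. The resulting reflector is admissible if $2\delta\le\delta_*$. As the displacements tend to zero, $\widetilde T_\lambda\to T^\delta$ uniformly, and $d_k(\widetilde\mu_0,\mu_0)\to0$ by \eqref{eq:L2}. For small displacements we thus have $d_k(\widetilde\mu_\lambda,\mu_\lambda)\ge c\delta$, and the triangle inequality proves the claim.
\end{proof}

\end{document}
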